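\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\LK}{\textbf{LK}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\Step}{\mathit{Step}}

\title{Links Cannot Replace Lemmas: A Parameter Hierarchy for Iterated
Schemata of Fixed Polynomial Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Proof schemata replace the induction rule by links between proofs, with the aim
of retaining the subformula property. We consider formulas built with iterated
conjunction and disjunction, with indices bounded by a polynomial of fixed
degree. In this setting no linking mechanism retains even a bound on the number
of parameters in a lemma. For each odd $k\ge3$ we give a sequent about Gaussian
elimination whose subformulas have at most five free parameters. It has a
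primitive recursive proof schema with $k+2$ free parameters per subformula. Any
linked proof with $p$ free parameters per subformula and indices of order $n^e$
satisfies $e(p+1)\ge k/40$. The links may carry any number of parameters and
follow any recursion discipline. The result rests on a propositional lower bound
that holds for proofs of arbitrary size: for large $n$, every constant-depth
\LK-proof of the $n$-th instance contains more than $n^{k/40}$ distinct
subformulas or a sequent with more than $(\log n)/(40k)$ formulas.
\end{abstract}

\section{Introduction}

Aravantinos, Caferra and Peltier~\cite{ACP} studied propositional logic extended
by indexed atoms and iterated connectives. Dunchev et al.~\cite{DLRW} introduced
proof schemata, in which induction is expressed by links between proofs, and
Cerna and Lettmann~\cite{CL} built this global mechanism into a sequent
calculus. Their motivation is that an induction rule forces lemmas unrelated to
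the end-sequent into a proof, whereas links might allow normal forms with
something like the subformula property. Their calculus has one parameter, and
they list the extension to several parameters among its open problems. Later
formalisms admit arbitrarily many parameters~\cite{CLo} and much more liberal
recursion~\cite{LLM}.

Parameters can be used in two places. They can steer the recursion, or they can
occur together inside one formula. The first use is compatible with the
subformula property and the second, in general, is not. One may therefore ask
whether a sufficiently strong linking mechanism makes lemmas with many
parameters unnecessary.

We give a negative answer for the language of iterated connectives, under any
fixed polynomial bound on the indices. Our sequent $S_k(n)$ says the following:
if $k$ vectors of a table over $\F$ sum to zero and $k$ is odd, then pivot steps
and rearrangements cannot make the first coordinate of every vector equal to
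one. Five parameters per subformula suffice to state this, whatever $k$ is. The
obvious invariant, that some $k$ vectors sum to zero, needs $k+2$. We prove that
$\Omega(k)$ are necessary (Theorem~\ref{thm:main}). The lower bound allows
first-order cuts, any nesting of iterations, any number of parameters in the
links, and any method of justifying the links. It does not cover other
recursively defined connectives, such as iterated exclusive or.

It is known that induction formulas must sometimes be non-analytic~\cite{HW} and
that cyclic proofs do not admit cut-elimination~\cite{OBT}. Rossman~\cite{Ros}
proved that the number of variables gives an infinite hierarchy of
\emph{expressive} power on finite ordered graphs. Our theorem concerns
\emph{provability}, for statements whose own number of variables is fixed. In
proof complexity, Impagliazzo and Kraj\'\i\v{c}ek~\cite{IK} separated the depths
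of bounded-depth Frege systems, and Atserias, Lauria and Nordstr\"om~\cite{ALN}
showed that formulas with resolution refutations of width $k$ can require
resolution size $n^{\Omega(k)}$. A polynomial lower bound on size would not
answer our question, even if it held at every depth, because additional link
parameters already produce proofs of any polynomial size. We instead bound the
number of \emph{distinct formulas} and leave the number of inferences
unrestricted (Theorem~\ref{thm:prop}).

The proof hides the false statement that an odd set has a perfect matching
inside a random, almost correct run of Gaussian elimination. Formulas are
evaluated by matching decision trees, as in the lower bounds for the pigeonhole
principle~\cite{Ajt,KPW,PBI}. To show that the trees are shallow we examine a
first formula whose tree is too deep, following Rossman's bottleneck
argument~\cite{Ros}. The hiding uses three ideas from cryptography: a planted
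sparse linear dependency as a secret key~\cite{ABW}, the randomization of a
product of group elements~\cite{Kil}, and the use of two witnesses in place of
one~\cite{FS}.

Section~\ref{sec:pre} fixes the language and collects facts about circuits.
Section~\ref{sec:seq} defines $S_k$ and gives its proof schema.
Section~\ref{sec:eval} develops the evaluation, and Section~\ref{sec:rand}
constructs the random interpretations. Section~\ref{sec:low} proves the lower
bounds, and Section~\ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:pre}

We write $[N]$ for $\{1,\dots,N\}$. Logarithms have base two.

\subsection{Schematic Language}

There is a sort $\omega$ of numbers and a sort $\iota$ of individuals. Variables
of sort $\omega$ are called \emph{parameters}. Terms may contain arbitrary
defined function symbols, and closed numeric terms evaluate to numerals. Atoms
are formed with uninterpreted predicate symbols or with interpreted relations on
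numbers. \emph{Formula schemata} are built from atoms by $\neg,\wedge,\vee$,
quantifiers over $\iota$, and the iterations
\[
\bigvee_{i=0}^{0}F(i)\equiv F(0),\qquad
\bigvee_{i=0}^{y+1}F(i)\equiv\Big(\bigvee_{i=0}^{y}F(i)\Big)\vee F(y+1),
\]
and likewise for $\bigwedge$. The connectives $\to,\leftrightarrow,\oplus$ are
abbreviations. There are no other defined predicates and no quantifiers over
$\omega$.

Once its free parameters are replaced by numerals, a formula schema has a
\emph{value}. It is obtained by unfolding the iterations, evaluating the terms,
and replacing interpreted atoms by $\top$ or $\bot$. We use the usual calculus
\LK\ with cut. A sequent is initial if it has the form $A\vdash A$, has $\top$
on the right, or has $\bot$ on the left. The \emph{depth} of a propositional
formula is its height after nested conjunctions are merged into one conjunction
and nested disjunctions into one disjunction. Subformulas are always taken with
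respect to the binary connectives.

\subsection{Proof Schemata and Linked Proofs}

A \emph{proof schema} is a finite list of components. A component for a sequent
$S(y,\bar x)$ consists of a derivation of $S(0,\bar x)$ and a derivation of
$S(y+1,\bar x)$, both in \LK\ extended by the defining equations. Their leaves
may be \emph{links} to instances of the sequents of later components. The second
derivation may also link to $S(y,\bar x)$. This is the primitive recursive
format of~\cite{DLRW,CL}, with additional parameters $\bar x$.

For the lower bound we keep only one feature of this definition.

\begin{definition}[Linked proof]
A \emph{linked proof} of $S(n)$ is a finite set $\Psi$ of schematic sequents
together with, for each number $n$, an \LK-proof of the value of $S(n)$ in which
every sequent is the value of an instance of a member of $\Psi$.

It has \emph{rank} at most $p$ if every subformula of a formula in $\Psi$ has at
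most $p$ free parameters. It has \emph{degree} at most $e$ if, in the instances
used for $n$, all parameters and all bounds of iterations take values $O(n^e)$.
\end{definition}

Unrolling a proof schema gives a linked proof. So does unrolling any other
terminating system of linked derivations in this language, whether it uses
mutual recursion, lexicographic recursion or a point transition
system~\cite{LLM}. No proof of termination is required. The rank does not limit
the number of parameters in a sequent. Parameters that only steer the recursion
are limited by neither rank nor degree.

\subsection{Small Circuits}

Circuits consist of negations and of conjunctions and disjunctions of unbounded
fan-in. A circuit is \emph{small} if it has constant depth and $N^{O(1)}$ wires.
A quantity is \emph{negligible} if it is $N^{-\omega(1)}$. We use H\aa stad's
switching lemma~\cite{Has}: if each variable is left free with probability $q$
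and is otherwise fixed uniformly, then a DNF or CNF of width $t$ has a decision
tree of depth at most $t$, except with probability at most $(5qt)^t$.

\begin{lemma}\label{lem:ac}
Let $f$ be computed by a small circuit, and let $x$ be a uniform input.
\begin{enumerate}
\item[(a)] Except with negligible probability, there are at most $\sqrt N$
variables whose flipping changes $f(x)$.
\item[(b)] If $f$ has $N$ variables, its correlation with parity is negligible.
\item[(c)] Let the variables form $r$ groups of size $N$, where $r$ is constant,
and choose one variable uniformly from each group. Fix all other variables as in
$x$. The resulting function depends on all $r$ chosen variables with probability
$O(N^{-3r/4})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the circuit have depth $d$ and at most $N^K$ wires, where the integer $K$
may be taken arbitrarily large. Apply the switching lemma level by level with
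$q=N^{-1/(4d)}$ and $t=8dK$. It follows that, when variables are left free with
probability $N^{-1/4}$, the restriction of $f$ depends on at most $C=2^t$
variables, except with probability $O(N^{-K})$.

For (a), obtain the restriction by freeing variables of $x$. If more than
$\sqrt N$ variables are sensitive at $x$, then more than $C$ of them become free
with probability at least $1/2$. For (b), a function of at most $C$ variables is
uncorrelated with the parity of more than $C$ variables. For (c), each group has
at least $N^{3/4}/2$ free variables, except with negligible probability. Choose
the $r$ variables among the free ones, and complete the restriction to $x$
uniformly. By symmetry the choice is uniform and independent of $x$. All $r$
variables are among the $C$ relevant ones with probability at most
$(2CN^{-3/4})^r$.\qed
\end{proof}

The next lemma is Rossman's argument~\cite{Ros} applied to sums. The hardness of
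planted sums for small circuits is also studied in~\cite{XOR}. We include the
proof because we need inputs that are arbitrary functions of long vectors.

\begin{lemma}\label{lem:plant}
Fix $k\ge3$. Let $X$ be a finite vector space over $\F$ and let $y\in X$.
Consider a uniform array $(x_{v,c})\in X^{[k]\times[N]}$, and the \emph{planted}
array obtained by choosing $c_1,\dots,c_k$ uniformly and conditioning on
$\sum_v x_{v,c_v}=y$. Take a small circuit with $S$ wires, each of whose inputs
is a function of one entry. Its acceptance probabilities on the two arrays
differ by $O(SN^{-3k/8})$, uniformly in $X$ and $y$.
\end{lemma}
\begin{proof}
Take a uniform array, uniform positions $c_v$, and uniform $x'_1,\dots,x'_k$
with sum $y$. For $U\subseteq[k]$, obtain $x^U$ by replacing $x_{v,c_v}$ with
$x'_v$ for all $v\in U$. Then $x^{[k]}$ is planted and every other $x^U$ is
uniform.

Split each gate into a chain of binary gates. There are $O(S)$ of these, and
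each is still computed by a small circuit. For a gate $g$, let $E(g)$ be the set
of those $v$ on which $U\mapsto g(x^U)$ depends. If the output gate $g$ has
$E(g)\ne[k]$, then $\sum_U(-1)^{|U|}g(x^U)=0$. The expectation of this sum is,
up to sign, the difference that we want to bound. So it suffices to bound the
probability that $E(g)=[k]$ at the output.

In that event, consider a first gate $g$ with $|E(g)|\ge k/2$. It is not an
input, and its children have sets of size less than $k/2$. Hence $W=E(g)$ is a
proper subset of $[k]$. For fixed $g$ and $W$, the vectors $x'_v$ with $v\in W$
are independent and uniform. We may therefore sample two values for every entry
in the lists $v\in W$, let a uniform bit select one of them, and regard
replacement as flipping that bit. With the sampled values fixed, $g$ is a small
circuit in the selecting bits. By Lemma~\ref{lem:ac}(c),
$\Pr[E(g)=W]=O(N^{-3k/8})$. Now sum over $g$ and $W$.\qed
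\end{proof}

\section{The Elimination Sequents}\label{sec:seq}

Fix an odd $k\ge3$. Unless a bound is displayed, iterations run from $0$ to
$m=n+k$. The atom $M(t,j,i)$ is coordinate $i$ of the vector in slot $j$ at time
$t$. At each time, $B$ selects a pivot coordinate $b$ and $U$ gives a vector
$u$. Every vector $x$ becomes $x+x_bu$ and moves to a slot given by $H$.

\begin{definition}
Let $\Ev(t,j_1,\dots,j_k,i)$ be a CNF expressing that
$M(t,j_1,i),\dots,M(t,j_k,i)$ have even sum. Put
\begin{align*}
K(t,j,j',b,i)\equiv{}&B(t,b)\wedge H(t,j,j')\to{}\\
&\big(M(t+1,j',i)\leftrightarrow M(t,j,i)\oplus(U(t,i)\wedge M(t,j,b))\big),\\
\Step(t)\equiv{}&\bigvee_bB(t,b)\wedge\bigwedge_j\bigvee_{j'}H(t,j,j')
\wedge\bigwedge_j\bigwedge_{j'}\bigwedge_b\bigwedge_iK(t,j,j',b,i).
\end{align*}
The sequent $S_k(n)$ is
\[
\bigwedge_i\Ev(0,1,\dots,k,i),\quad\bigwedge_t\Step(t),\quad
\bigwedge_jM(m+1,j,0)\ \vdash.
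\]
\end{definition}

Every subformula of $S_k(n)$ has at most five free parameters. The values of its
three formulas are conjunctions of instances of $\Ev$, $\bigvee_bB$,
$\bigvee_{j'}H$, $K$ and $M(m+1,j,0)$. We call these instances the
\emph{requirements}.

\begin{proposition}\label{prop:up}
$S_k(n)$ has a proof schema of rank $k+2$ and degree $1$. Its only numeric
function is the successor.
\end{proposition}
\begin{proof}
Suppose that $\Delta,F_1(i),\dots,F_q(i),G(i)\vdash J(i)$ has a schema and that
$i$ is not free in $\Delta$. Then so do
\begin{gather}
\Delta,\textstyle\bigwedge_iF_1,\dots,\bigwedge_iF_q,\bigvee_iG
\vdash\bigvee_iJ,\tag{$\vee$}\\
\Delta,\textstyle\bigwedge_iF_1,\dots,\bigwedge_iF_q,\bigwedge_iG
\vdash\bigwedge_iJ.\tag{$\wedge$}
\end{gather}
Indeed, add a component in which the displayed iterations have a variable bound
$y$. Its base case links to the premise at $0$. Its step case unfolds each
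iteration once, and links to itself at $y$ and to the premise at $y+1$. Then
link to this component at $m$. The same construction allows the succedent of
$(\vee)$ to stay unchanged if it is empty or does not contain $i$.

Let $\Inv(t)\equiv\bigvee_{j_1}\cdots\bigvee_{j_k}\bigwedge_i\Ev(t,\bar j,i)$.
We reduce $\Inv(t),\Step(t)\vdash\Inv(t+1)$ by applying these rules backwards,
with contraction supplying copies. Use $(\vee)$ for
$j_1,j'_1,\dots,j_k,j'_k,b$ in this order, and then $(\wedge)$ for $i$. What
remains is
\[
B(t,b),\ \{H(t,j_v,j'_v),K(t,j_v,j'_v,b,i)\}_{v\in[k]},\ \Ev(t,\bar j,b),\
\Ev(t,\bar j,i)\vdash\Ev(t+1,\bar j',i),
\]
which is a tautology because a pivot step is linear. Recursion on $y$ now gives
$\Inv(0),\bigwedge_{t=0}^y\Step(t)\vdash\Inv(y+1)$.

Recursion on $y$ also gives $F(v)\vdash\bigvee_{j=0}^{y+k}F(j)$ for each numeral
$v\le k$, and $\bigwedge_{i=0}^yF(i)\vdash F(0)$. By the former, the first
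formula of $S_k(n)$ implies $\Inv(0)$. By the latter and $k$ uses of $(\vee)$,
the last formula contradicts $\Inv(m+1)$, since $k$ is odd. No subformula in
this schema has more than $k+2$ free parameters, and all values are at most
$m+1$.\qed
\end{proof}

\section{Evaluation and Interpretation}\label{sec:eval}

From now on $n$ is large, formulas are propositional, and implied constants may
depend on $k$ and on the depth. Put
\[
N=\lfloor n^{1/4}\rfloor,\qquad w=4k.
\]
Fix a set $V_0$ of \emph{vertices} of odd size, with
$\log N-2<|V_0|\le\log N$. A \emph{core} is an odd subset of $V_0$. We only use
cores that omit $O(k)$ vertices of $V_0$, so a core always has room for any
constant number of disjoint edges.

\subsection{Matching Trees}

A \emph{matching} on a core $V$ is a set of disjoint two-element subsets of $V$.
Two matchings are \emph{compatible} if their union is a matching. A \emph{tree}
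over $V$ is either a leaf labelled $0$ or $1$, or a query $v\in V$ with one
subtree over $V\setminus\{u,v\}$ for each answer $u\ne v$. We identify a branch
with the matching formed by its answers. Distinct branches are incompatible. If
a tree has depth at most $h$ and $2(h+|\pi|)<|V|$, then some branch is
compatible with the matching $\pi$: follow $\pi$ where it applies, and otherwise
answer with an unused vertex. We call this the \emph{extension property}.

We consider trees of depth at most $2w$. Let $\mathcal P$ be the set of
matchings on $V$ with at most $2w$ edges. For $X\subseteq\mathcal P$, let
$X^\perp$ consist of the members of $\mathcal P$ that are incompatible with
every member of $X$. Define
\[
Z(\tau)=\{\pi\in\mathcal P:\text{every branch of $\tau$ compatible with $\pi$
has label }0\}.
\]
This set contains all $0$-branches of $\tau$. Write $\tau\equiv\tau'$ if
compatible branches of $\tau$ and $\tau'$ always have equal labels.

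For a perfect matching $a$ of $Q\subseteq V$, the restriction $\tau|a$ is the
tree over $V\setminus Q$ that skips the queries answered by $a$ and omits
answers in $Q$. Its branches are the sets $\beta\setminus a$, for the branches
$\beta$ compatible with $a$. The tree $\neg\tau$ has the opposite labels. For
$\circ\in\{\vee,\wedge\}$, the tree $\tau\circ\tau'$ appends $\tau'|\beta$ to
each branch $\beta$ of $\tau$ and combines the labels. Its branches are the
unions of compatible branches. These descriptions show that restriction
preserves $\equiv$ and commutes with the connectives.

\begin{lemma}\label{lem:trees}
We have $\tau\equiv\tau'$ if and only if $Z(\tau)=Z(\tau')$. Moreover
$Z(\neg\tau)=Z(\tau)^\perp$, and $Z(\tau\vee\tau')=Z(\tau)\cap Z(\tau')$ for
trees of depth at most $w$.
\end{lemma}
\begin{proof}
Let $\tau\equiv\tau'$, let $\pi\in Z(\tau)$, and let $\beta'$ be a branch of
$\tau'$ compatible with $\pi$. Some branch of $\tau$ is compatible with
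$\pi\cup\beta'$. It has label $0$, and hence so does $\beta'$. Conversely, if
the two sets are equal, a $0$-branch of either tree is compatible only with
$0$-branches of the other.

By the extension property, $\pi$ is compatible with a member of $Z(\tau)$
exactly when it is compatible with a $0$-branch of $\tau$. This gives the second
claim. Similarly, $\pi$ is compatible with a $1$-branch of $\tau\vee\tau'$
exactly when it is compatible with a $1$-branch of $\tau$ or of $\tau'$.\qed
\end{proof}

Let $D(\tau)$ be the least depth of a tree equivalent to $\tau$. Restriction
does not increase $D$. For each vertex $v$ we also have
$D(\tau)\le1+\max_uD(\tau|\{vu\})$, since we may query $v$ first.

\begin{lemma}\label{lem:descent}
If $D(\tau)\ge1$, there are a set $Q$ of at most eight vertices and perfect
matchings $a,a'$ of $Q$ such that
\[
\tau|a\not\equiv\tau|a'\qquad\text{and}\qquad D(\tau|a)\ge D(\tau)-4.
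\]
\end{lemma}
\begin{proof}
The tree has a $0$-branch and a $1$-branch. Extend them to perfect matchings of
a common set of at most $8w$ vertices. These two matchings are connected by a
sequence of switches, each of which replaces two edges by two others on the same
four vertices. Some switch changes the equivalence class of the restricted tree.
Hence there are perfect matchings $b,b'$ of four vertices with
$\tau|b\not\equiv\tau|b'$.

Query these four vertices in turn, skipping those already covered, and always
take an answer that lowers $D$ by at most one. We obtain a matching $a$ with at
most four edges and $D(\tau|a)\ge D(\tau)-4$. Let $Q$ be its vertex set, and
extend $b$ to a perfect matching $a'$ of $Q$. If $\tau|a\not\equiv\tau|a'$, we
are done. Otherwise $D(\tau|b)\ge D(\tau|a')=D(\tau|a)$, and the pair $b,b'$ has
the required properties.\qed
\end{proof}

\subsection{Evaluation of Formulas}

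In Section~\ref{sec:rand} we assign to each propositional variable $x$ a fixed
set $V(x)\subseteq V_0$ of at most two vertices.

\begin{definition}[Interpretation]
An \emph{interpretation} $I$ over a core $V$ gives a truth assignment
$\alpha_\pi$ for each matching $\pi$ on $V$, such that $\alpha_\pi(x)$ depends
only on the edges of $\pi$ that meet $V(x)$. For a perfect matching $a$ of
$Q\subseteq V$, the interpretation $I|a$ over $V\setminus Q$ sends $\pi$ to
$\alpha_{a\cup\pi}$.

We call $I$ \emph{faithful} if the following holds for each requirement. The
sets $V(x)$ of its variables contain at most twelve vertices in total, and
$\alpha_\pi$ satisfies it whenever $\pi$ covers those that lie in $V$.
\end{definition}

Let $\tau_x$ be the tree that queries the vertices of $V(x)\cap V$ and labels
each branch $\beta$ by $\alpha_\beta(x)$. The constants $\top,\bot$ are treated
as variables with constant trees. For every formula $A$ we define a set
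$[A]\subseteq\mathcal P$, which should be read as the set of matchings that
refute $A$:
\[
[x]=Z(\tau_x),\quad[\neg A]=[A]^\perp,\quad[A\vee A']=[A]\cap[A'],\quad
[A\wedge A']=([A]^\perp\cap[A']^\perp)^\perp.
\]
Let $D(A)$ be the least $h\le2w$ such that some tree of depth $h$ has all its
branches in $[A]\cup[A]^\perp$. Put $D(A)=\infty$ if there is none. We call $A$
\emph{tame} if $D(A')\le w$ for all its proper subformulas $A'$. A tree $\tau$
\emph{represents} $A$ if $Z(\tau)=[A]$. In that case $D(A)=D(\tau)$ by
Lemma~\ref{lem:trees}.

\begin{lemma}\label{lem:rep}
Every tame formula $A$ is represented by a tree $\tau$ of depth at most $2w$.
Under a restriction $I|a$ it remains tame and is represented by $\tau|a$.
\end{lemma}
\begin{proof}
Use induction on $A$. For variables, both claims follow from the locality
condition on $\alpha_\pi(x)$. Otherwise the immediate subformulas are
represented by trees of depth at most $w$, and the restrictions of these trees
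represent them under $I|a$. Combine the trees by Lemma~\ref{lem:trees}, using De
Morgan's law for $\wedge$.\qed
\end{proof}

A \emph{test} on interpretations over $V$ is a circuit whose inputs are bits
$\alpha_\pi(x)$.

\begin{lemma}\label{lem:test}
Let $A$ have constant depth and at most $S$ distinct subformulas. Each of the
statements ``$\pi\in[A]$'', ``$D(A)\le h$'' and ``$A$ is tame'' is computed by a
test of constant depth with $S^2N^{o(1)}$ wires.
\end{lemma}
\begin{proof}
We have $|\mathcal P|=N^{o(1)}$. Each bit of $[x]$ is a conjunction of negated
inputs, and each bit of $X^\perp$ is a conjunction of negated bits of $X$. A
nested disjunction of formulas $A_j$ has the set $\bigcap_j[A_j]$. A nested
conjunction has the set $(\bigcap_j[A_j]^\perp)^\perp$, because
$X^\perp\cap Y^\perp=(X\cup Y)^\perp$ and $X^{\perp\perp\perp}=X^\perp$. So the
sets of all subformulas can be computed in constant depth, with $SN^{o(1)}$
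wires each. Finally, $D(A)\le h$ is expressed by at most $h$ alternations of
``there is a query'' and ``for all answers'', followed by membership in
$[A]\cup[A]^\perp$.\qed
\end{proof}

The next argument is a form of the width game of Atserias and Dalmau~\cite{AD}.

\begin{lemma}[Soundness]\label{lem:sound}
Let $I$ be a faithful interpretation over $V_0$. Suppose that $D(A)\le w$ for
every subformula $A$ in an \LK-proof of the value of $S_k(n)$. Then some sequent
of the proof has more than $(\log n)/(40k)$ formulas.
\end{lemma}
\begin{proof}
Choose representing trees $\tau_A$ of depth at most $w$. A matching
\emph{decides} $A$ if it contains a branch of $\tau_A$, and it then gives $A$
the label of that branch. By Lemma~\ref{lem:trees}, a matching that decides a
formula and its immediate subformulas respects the truth table of the
connective.

Let $A$ be a requirement and let $\beta$ be a branch of $\tau_A$. Extend $\beta$
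by at most twelve edges to a matching $\pi$ that covers $V(x)$ for all $x$ in
$A$. For each subformula $A'$ of $A$, every branch $\gamma$ of $\tau_{A'}$
compatible with $\pi$ has label $\alpha_\pi(A')$. For a variable, this holds
because $\pi$ contains a branch of the tree $\tau_x$. For a compound formula, it
follows by induction after extending $\pi\cup\gamma$ to decide the immediate
subformulas. Faithfulness now shows that $\beta$ has label $1$. By the extension
property, all branches of the tree of a conjunction of requirements also have
label $1$. So any matching that decides the formulas of the end-sequent
falsifies it.

Suppose that all sequents have at most $W=(\log n)/(40k)$ formulas. We walk up
the proof, keeping a matching with at most $Ww$ edges that decides the formulas
of the current sequent and falsifies it. At an inference, extend the matching to
decide the cut formula or the immediate subformulas of the principal formula.
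This is possible because $2(W+2)w=(\log n)/5+O(1)<|V_0|$. Some premise is now
falsified. Move to it, and keep only the branches that decide its formulas. We
eventually falsify an initial sequent, which is impossible.\qed
\end{proof}

\section{Random Interpretations}\label{sec:rand}

We construct faithful interpretations in which a small test hardly notices a
local change of the matching.

\subsection{The Construction}

A \emph{run} is a sequence of tables of vectors. For each step it gives a pivot
$b$, a vector $u$, and a map from old slots to new slots. A new table may have
slots outside the image of this map. A run with at most $n$ steps, slots and
coordinates determines an assignment to $M,U,B,H$ as follows. Slots are numbered
from $1$, and unused slots copy slot $1$ and its pointer. Unused coordinates are
zero. The last table is repeated by identity steps. All other variables are
false. Our runs have $O(N^3)$ steps, slots and coordinates, so they fit.

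Vectors are the columns of matrices with column set
$C=\{0,1\}\times[k]\times[N]$. There are $\ell=3kN$ \emph{key coordinates}, and
there is a set $\{0\}\cup(V_0\times[N])$ of \emph{message coordinates}. We write
$\sigma(X)$ for the sum of the rows of a matrix $X$, and $\one$ for the all-one
row. For a row $r$, the matrix $r^{(i)}$ has $r$ in message row $i$ and zeros
elsewhere. Random choices are independent unless stated otherwise.

\paragraph{The key.}
For $h\in\{0,1\}$, choose one column uniformly from each set
$\{h\}\times\{v\}\times[N]$, $v\in[k]$. Let $z^h\in\F^C$ be the indicator vector
of these $k$ columns. Choose $T\in\F^{\ell\times C}$ uniformly subject to
$Tz^0=Tz^1=0$.

\paragraph{Phase 1.}
In this phase the message coordinates are zero. For $0\le t<N$, choose uniform
invertible matrices $A_t$ and uniform column permutations $\Pi_t$. We condition
$\Pi_0$ on moving the columns of $z^0$ to the first $k$ slots, and we say that
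$z^0$ is \emph{displayed}. Let $A_N$ and $\Pi_N$ be identities. The run passes
through the tables $A_tT\Pi_t$ for $0\le t\le N$. To get from one to the next,
it applies $\Pi_t^{-1}\Pi_{t+1}$ in one step. It then applies $A_{t+1}A_t^{-1}$
as $\ell^2$ row additions or identity steps, found by a fixed elimination
procedure. The phase ends with the table $T$.

\paragraph{The blocks.}
Fix a core $V$ and a set $L$ of \emph{live} vertices, with
$V\subseteq L\subseteq V_0$. For every $v\in V_0$, choose a uniform message
coordinate $i_v\in\{v\}\times[N]$. Choose also a uniform matrix $\Theta_v$ with
one row for each message coordinate and with $\ell$ columns. Put
\begin{equation}\label{eq:def}
R_v=\begin{cases}\Theta_vT&v\in L,\\ \Theta_vT+\one^{(0)}&v\notin L,\end{cases}
\qquad P_v=\one+\sigma(R_v),\qquad\Gamma_v=R_v+P_v^{(i_v)}.
\end{equation}
Thus $\sigma(\Gamma_v)=\one$. Let $\mathbb G$ be the group of vectors of even
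weight in $\F^{V_0}$, so that $|\mathbb G|\le N$. For $g\in\mathbb G$ put
$\Gamma(g)=\sum_vg_v\Gamma_v$. Then $\sigma(\Gamma(g))=0$.

For a message matrix $Y$, the table $\langle Y\rangle$ has the slots
$\mathbb G\times C$. Its block $g$ has key part $T$ and message part
$Y+\Gamma(g)$. One step maps the last table of Phase 1 onto block $0$ of
$\langle0\rangle$.

\paragraph{Phase 2.}
This phase consists of \emph{windows} $t=(f,c)$ in a fixed order, where $f$
ranges over the edges on $V_0$ and $c\in[N]$. Each window has a uniform
$d_t\in\mathbb G$ and a uniform matrix $\Phi_t$ of the same shape as $\Theta_v$.
Its first step moves every block $g$ to $g+d_t$. It then adds $\Phi_tT$ to the
message part of every block, by $\ell$ pivot steps on the key coordinates. So
the window turns $\langle Y\rangle$ into
$\langle Y+\Gamma(d_t)+\Phi_tT\rangle$. Let
$\langle Y_{\mathrm{end}}\rangle$ be the last table of the phase.

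For each edge $f=\{u,v\}$, choose a uniform window $t_f\in\{f\}\times[N]$. To
\emph{flip} $f$ means to add the indicator vector of $f$ to $d_{t_f}$, and to
add $\Theta_u+\Theta_v$ to $\Phi_{t_f}$. If $u$ and $v$ are both live, or
neither is, then flipping changes $Y$ after this window by
\begin{equation}\label{eq:flip}
\Gamma_u+\Gamma_v+(\Theta_u+\Theta_v)T=P_u^{(i_u)}+P_v^{(i_v)}.
\end{equation}

\paragraph{Phase 3.}
The first step is declared to be an identity step, but it leads to the table
$\langle Y^*\rangle$, where
\[
Y^*=Y_{\mathrm{end}}+\sum_{v\in V}P_v^{(i_v)}.
\]
This is the only incorrect step. Since $|V|$ is odd, we have
$\sigma(Y^*)=\one+\psi T$ for
$\psi=\sigma(\sum_t\Phi_t+\sum_{v\in V}\Theta_v)$. We now add to coordinate $0$
all other message coordinates, and then the key coordinates selected by $\psi$,
using one step per coordinate. In the final table, coordinate $0$ of every
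vector is $1$.

\begin{definition}
For a matching $\pi$ on $V$, let $\alpha_\pi$ be the assignment of the run in
which Phase 2 is recomputed with the edges of $\pi$ flipped, while the other
phases are left unchanged. We denote the distribution of the family
$(\alpha_\pi)$ by $\mathcal D_{L,V}$, and we put
$\mathcal D_V=\mathcal D_{V,V}$.
\end{definition}

Let $V(x)$ contain $v$ if $x$ is a table entry in a coordinate from
$\{v\}\times[N]$. Let it also contain a fixed endpoint of $f$ if $x$ belongs to
a step of a window $(f,c)$, or to a table produced by such a step. It contains
nothing else.

\begin{lemma}\label{lem:faith}
The family $(\alpha_\pi)$ is always a faithful interpretation over $V$.
\end{lemma}
\begin{proof}
By \eqref{eq:flip}, flipping $\{u,v\}$ affects only its own window and the
coordinates $i_u,i_v$. This gives locality. An instance of $K$ has at most six
variables, and the variables of any other requirement have the same set $V(x)$.
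This gives the bound of twelve vertices. The first and last tables meet their
requirements, and every step has a pivot and pointers. Under $\pi$, Phase 2 ends
with $Y_{\mathrm{end}}+\sum P_v^{(i_v)}$, summed over the vertices covered by
$\pi$. So only instances of $K$ in the first step of Phase 3 can fail, and only
at coordinates $i_v$ with $v\in V$ uncovered.\qed
\end{proof}

\subsection{Hiding the Key}

Flips between vertices that are not live will turn out to be ordinary random
changes. The next lemma is what prevents a small test from distinguishing them
from flips between live vertices.

\begin{lemma}\label{lem:hide}
Sample the key and Phase 1. Let $r=\varphi T+\epsilon\one$, where
$\varphi\in\F^\ell$ is a uniform row and $\epsilon\in\F$. Take a small circuit
with $S$ wires, each of whose inputs is a variable of Phase 1 or a function of
one column $(T_c,r_c)$. Its acceptance probabilities for $\epsilon=0$ and
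$\epsilon=1$ differ by $O(SN^{-3k/8})$.
\end{lemma}
\begin{proof}
For a vector $y$ outside the span of $z^0,z^1$, the vector $Ty$ is uniform. So
this span is the kernel of $T$, except with probability $2^{2kN-\ell}$, which is
negligible. When it is the kernel, $r$ is uniform subject to
$rz^0=rz^1=\epsilon$, because $k$ is odd. Write $(h;\epsilon_0,\epsilon_1)$ for
the experiment in which $z^h$ is displayed and $r$ is uniform subject to
$rz^0=\epsilon_0$ and $rz^1=\epsilon_1$. We compare consecutive members of the
sequence
\[
(0;0,0),\quad(0;0,1),\quad(1;0,1),\quad(1;1,1),\quad(0;1,1).
\]

For the first pair, fix $z^0$, the columns in $\{0\}\times[k]\times[N]$, and all
$A_t,\Pi_t$. Every input now depends on at most one remaining column
$(T_c,r_c)$. These columns form a planted array with sum $(0,\epsilon_1)$. By
Lemma~\ref{lem:plant}, both acceptance probabilities are within
$O(SN^{-3k/8})$ of the one for a uniform array. The third pair is symmetric.

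For the second and fourth pairs, fix $z^0,z^1,T,r$ with the kernel as above.
Sample $A_t,\Pi_t$ so that $z^0$ is displayed. Let $\Sigma$ be the permutation
that exchanges the columns of $z^0$ and $z^1$ in pairs. It preserves the kernel,
so $Ty\mapsto T\Sigma y$ is a well-defined involution of the column space.
Extend it by the identity on a complement to an involution $G$. Then
$GT\Sigma=T$.

For $\delta\in\F^N$, put $s_t=\delta_t+\dots+\delta_{N-1}$ and replace
$A_t,\Pi_t$ by $A_tG^{s_t},\Sigma^{s_t}\Pi_t$. For each fixed $\delta$, this
gives the distribution in which $z^{s_0}$ is displayed. The tables $A_tT\Pi_t$
do not change. The transition from the $t$-th of them is now given by
$A_{t+1}G^{\delta_t}A_t^{-1}$ and $\Pi_t^{-1}\Sigma^{\delta_t}\Pi_{t+1}$. Hence,
for fixed $A_t,\Pi_t$, every input depends on at most one bit of $\delta$. Since
$s_0$ is the parity of $\delta$, Lemma~\ref{lem:ac}(b) shows that the acceptance
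probabilities differ negligibly.\qed
\end{proof}

\begin{lemma}\label{lem:key}
Let $a,a'$ be perfect matchings of a nonempty set $Q\subseteq V$ with
$|Q|\le8$, and put $V'=V\setminus Q$. Let $X$ and $F$ be small tests over $V'$
with at most $S$ wires each. Then
\[
\Pr_{I\sim\mathcal D_V}\big[X(I|a)\text{ and }F(I|a)\ne F(I|a')\big]
\le N^{-1/2}\Pr_{J\sim\mathcal D_{V'}}[X(J)]+O(SN^{-3k/8}).
\]
\end{lemma}
\begin{proof}
Flipping the edges of $a$ and removing $Q$ from the core leaves $Y^*$ and $\psi$
unchanged. It also leaves the $d_t,\Phi_t$ uniform and independent of all other
choices. So $J=I|a$ is distributed according to $\mathcal D_{V,V'}$. Moreover
$I|a'=J^+$, where $J^+$ arises from $J$ by flipping the edges of
$a\triangle a'$. Every vertex has even degree in $a\triangle a'$. These flips
therefore change neither $Y_{\mathrm{end}}$ nor $\psi$, both when $Q$ is live
and when it is not. We must bound the probability of the event
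\begin{equation}\label{eq:event}
X(J)\text{ and }F(J)\ne F(J^+).
\end{equation}

\emph{Removing $Q$ from the live set.}
Pick $q\in Q$, and let $\varphi$ be row $0$ of $\Theta_q$. Fix the other rows of
$\Theta_q$, the sums $\Theta_v+\Theta_q$ for $v\in Q$, and all remaining choices
other than the key and Phase 1. The row $\varphi$ is still uniform. Row $0$ of
$R_q$ is $r=\varphi T+\epsilon\one$, where $\epsilon=0$ if $L=V$ and
$\epsilon=1$ if $L=V'$. In both cases
\[
R_v=R_q+(\Theta_v+\Theta_q)T\qquad(v\in Q).
\]
By \eqref{eq:def}, every table entry of $J$ or $J^+$ after Phase 1 is therefore
a function of one column $(T_c,r_c)$, and this function is the same in both
cases. The pivots, update vectors and pointers after Phase 1 involve the
matrices $\Theta_v$, $v\in Q$, only through sums of two of them, so they are
fixed. Lemma~\ref{lem:hide} applies. Passing from $L=V$ to $L=V'$ changes the
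probability of \eqref{eq:event} by $O(SN^{-3k/8})$.

\emph{The case $L=V'$.}
Now $J\sim\mathcal D_{V'}$. For $v\in Q$, put $\theta_v=\sigma(\Theta_v)$ and
write $\Theta_v=\widetilde\Theta_v+\theta_v^{(i_v)}$. The three objects
$\widetilde\Theta_v,\theta_v,i_v$ are independent. By \eqref{eq:def},
\[
P_v=\theta_vT,\qquad\Gamma_v=\widetilde\Theta_vT+\one^{(0)}.
\]
In these terms, $J$ depends neither on the coordinates $i_v$ with $v\in Q$ nor
on the windows $t_f$ with $f\in a\triangle a'$.

We sample these last. List the $N$ possible values of each such $i_v$ and each
such $t_f$ in an independent random order. The $j$-th entries of the lists form
\emph{candidate} $j$, and we use a uniform candidate. Each candidate specifies a
way of flipping $a\triangle a'$, with the matrices $\Theta_v$ formed from its
own coordinates $i_v$. For $s\in\F^N$, let $J(s)$ result from performing the
flips of all candidates $j$ with $s_j=1$. These flips are translations of the
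uniform data $(d_t,\Phi_t)$. We may therefore replace $J$ by $J(s)$ for a
uniform $s$. Then $J^+$ is obtained by changing one uniformly chosen bit of $s$.

Fix everything except $s$ and this bit. Different candidates use different
coordinates $i_v$ and different windows. By \eqref{eq:flip}, each input of a
test on $J(s)$ depends on at most two bits of $s$: one through its coordinate,
and one through its window. So $s\mapsto F(J(s))$ has a small circuit. By
Lemma~\ref{lem:ac}(a), for all but a negligible fraction of the $s$, changing a
uniform bit changes its value with probability at most $N^{-1/2}$. Since
$X(J(s))$ does not depend on the chosen bit, the event \eqref{eq:event} has
probability at most $N^{-1/2}\Pr[X(J)]$, plus a negligible term.\qed
\end{proof}

\section{Properties of Linked Proofs}\label{sec:low}

We first prove the propositional bound and then transfer it to schemata.

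\subsection{The Number of Distinct Formulas}

\begin{theorem}\label{thm:prop}
Fix an odd $k\ge3$ and a depth $d$. For all sufficiently large $n$, every
propositional \LK-proof of the value of $S_k(n)$ whose formulas have depth at
most $d$ contains more than $n^{k/40}$ distinct subformulas, or contains a
sequent with more than $(\log n)/(40k)$ formulas.
\end{theorem}
\begin{proof}
Suppose that the proof has $S\le n^{k/40}=O(N^{k/10})$ distinct subformulas, and
let $A$ be one of them. For $0\le j\le k$, let $p_j$ be the maximum of
\[
\Pr_{I\sim\mathcal D_V}[A\text{ is tame and }D(A)>4j]
\]
over all cores $V$ with $|V_0\setminus V|\le8(k-j)$.

Assume that this event occurs and that $j\ge1$. Apply Lemma~\ref{lem:descent} to
a tree representing $A$, obtaining $Q,a,a'$. By Lemma~\ref{lem:rep}, under $I|a$
the formula $A$ is tame and satisfies $D(A)>4(j-1)$. By Lemma~\ref{lem:trees},
some matching $\pi$ belongs to $[A]$ under exactly one of $I|a$ and $I|a'$.
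There are $N^{o(1)}$ choices of $Q,a,a',\pi$. For each of them, apply
Lemma~\ref{lem:key} to the tests
\[
X:\ \text{``$A$ is tame and $D(A)>4(j-1)$''},\qquad F:\ \text{``$\pi\in[A]$''}
\]
provided by Lemma~\ref{lem:test}. This gives
\[
p_j\le N^{o(1)}\big(N^{-1/2}p_{j-1}+S^2N^{-3k/8}\big).
\]
As $p_0\le1$, we get $p_k\le N^{o(1)}(N^{-k/2}+S^2N^{-3k/8})$.

Hence, for $I\sim\mathcal D_{V_0}$, the probability that some subformula in the
proof is tame and has $D(A)>w$ is at most
\[
N^{o(1)}\big(SN^{-k/2}+S^3N^{-3k/8}\big)=o(1).
\]
Choose $I$ for which no subformula has this property. Induction on formulas then
gives $D(A)\le w$ for all subformulas in the proof. By Lemma~\ref{lem:faith}, $I$
is faithful, and Lemma~\ref{lem:sound} yields the required sequent.\qed
\end{proof}

\subsection{The Parameter Hierarchy}

\begin{theorem}\label{thm:main}
Let $k\ge3$ be odd. In the language of Section~\ref{sec:pre}, every linked proof
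of $S_k(n)$ of rank at most $p$ and degree at most $e$ satisfies
\[
e(p+1)\ge k/40.
\]
In particular, the least rank of a linked proof of degree $1$ is $\Theta(k)$.
\end{theorem}
\begin{proof}
In the $n$-th \LK-proof, erase all arguments and quantifiers of sort $\iota$.
Quantifier inferences become repetitions and can be removed. The end-sequent is
unchanged, and we obtain a propositional proof. Since $\Psi$ is finite, the
depth of the formulas and the number of formulas per sequent are bounded
independently of $n$.

Each subformula in this proof is the value of one of the finitely many
subformulas in $\Psi$, or an initial part of an unfolded iteration. In the first
case it is determined by at most $p$ numbers of size $O(n^e)$. In the second
case one further such number is needed. So there are $O(n^{e(p+1)})$ distinct
subformulas, and Theorem~\ref{thm:prop} gives the inequality. The last claim
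follows with Proposition~\ref{prop:up}.\qed
\end{proof}

\begin{corollary}
For all $p$ and $e$ there is a sequent with at most five free parameters per
subformula that has a primitive recursive proof schema of degree $1$, but has no
linked proof of rank at most $p$ and degree at most $e$ in the language of
Section~\ref{sec:pre}.
\end{corollary}
\begin{proof}
Take $S_k$ for an odd $k>40e(p+1)$ with $k\ge3$.\qed
\end{proof}

Taking $p=5$ shows that, for odd $k>240$, no linked proof of $S_k$ of degree $1$
consists only of subformulas of $S_k$ with their parameters renamed or
instantiated.

\section{Conclusion}\label{sec:con}

For iterated connectives and a fixed polynomial bound on the indices, the number
of free parameters in a lemma gives an infinite hierarchy of provability. The
separating sequents have a fixed number of parameters and are proved by primitive
recursion. No strengthening of the links avoids the hierarchy, since the lower
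bound uses only the formulas and the lengths of the sequents.

Three questions remain open here. We do not know whether every single additional
parameter gives new theorems. We do not know whether the hierarchy survives
recursive definitions such as iterated exclusive or, for which
Lemma~\ref{lem:ac} fails. Finally, we do not know whether the second alternative
of Theorem~\ref{thm:prop} can be replaced by a superpolynomial lower bound on
the number of sequents.

\end{document}
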